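# Optimal Collision Rates for Chromatic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Chromatic Learning compresses sparse data by properly coloring the co-occurrence graph of its features. Its error on new examples is controlled by the probability that two features share a color. For maximum degree $\Delta$ and $m>2\Delta$ colors, Feinberg and Bailis bound this probability by $1/(m-2\Delta)$. We ask how small any random proper coloring can make it, in the worst case over graphs. For large $m$ and $(1-\varepsilon_0)m\le\Delta<m$, where $\varepsilon_0$ is a small absolute constant, we determine the optimum exactly:
$$\max_{N>m}\frac{N-m}{\lceil N(N-\Delta-1)/2\rceil}=\frac{2+O(1/m)}{\big(\sqrt m+\sqrt{m-\Delta-1}\big)^2}.$$
For $m\ge2\Delta$ and $m\to\infty$, the optimum is $(1+o(1))/m$, the rate of unconstrained hashing. This rate is unattainable when $m/\Delta$ stays bounded below $(1+\sqrt2)/2$. In the remaining range we locate the optimum within a factor of $3/2$ for large $m$. The optimum is also the best possible coefficient in the representation guarantee for Chromatic Learning.

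## 1 Introduction

A sparse dataset can be narrowed by letting many features share a column. The hashing trick [3] assigns the $m$ columns at random, so each pair of features collides with probability $1/m$. Chromatic Learning (CL) [1] instead takes the columns from a proper coloring of the co-occurrence graph. Pairs joined in that graph never collide, but other pairs may collide more often than they would under hashing.

Feinberg and Bailis [1, Thm. 1] control this risk with a uniformly random proper coloring. They bound the probability of each collision by $1/(m-2\Delta)$, where $\Delta$ is the maximum degree, and multiply by an estimate of the number of new edges in a test example. The bound requires $m>2\Delta$, although proper colorings exist for every $m>\Delta$.

In this work, we study how far the factor $1/(m-2\Delta)$ can be improved. A better analysis of the uniform coloring only reaches about $1/(m-\Delta)$, so we optimize over all distributions on proper colorings.

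When there are few spare colors, we find the optimum exactly, for all large $m$ and $(1-\varepsilon_0)m\le\Delta<m$ (Theorem 1). It follows a square-root law: with $s^2m$ spare colors, for small $s$, the rate is about $2/(1+s)^2$ times that of hashing. The extremal graphs have slightly more than $m$ vertices, and the theorem shows that no larger graph is worse. When $m\ge2\Delta$, properness is asymptotically free (Theorem 2). Between these ranges, our bounds leave a gap of less than a factor of $3/2$ for large $m$.

The upper bounds build one color class at a time, from random independent sets with controlled pair correlations. For the exact result, we show that locally sparse regions of a graph are strictly easier than the extremal examples. We then color each nearly complete region by a random matching.

## 2 Related Work

Three lines of research bear on the problem.

### 2.1 Hashing and Feature Bundling

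A random map into $[m]$ is universal if every pair collides with probability at most $1/m$ [4]. Our question is how close to universal a map can be when it must also separate the edges of a bounded-degree graph. Coloring a co-occurrence graph to bundle features comes from LightGBM [2]. The collision bound that we improve is from [1].

### 2.2 Spread and Equitable Colorings

Ashvinkumar and Kenney [5] prove that every graph of maximum degree $\Delta$ has a $C/\Delta$-spread distribution on proper $(\Delta+1)$-colorings. This means that any $j$ prescribed vertex-color assignments hold together with probability at most $(C/\Delta)^j$. Summing over colors gives collision probability $O(1/m)$ for every $m>\Delta$, with a large unspecified constant. They also record the random greedy coloring, which gives $1/(m-\Delta)$. These are the best published bounds that we know of.

Our proof of Theorem 1 follows their outline, which builds on Reed [6], Assadi, Chen and Khanna [7], and Kahn and Kenney [8]. It colors the sparse vertices first, and then colors each dense cluster using nonadjacent pairs and a bipartite matching. Gaining available colors from repeats in a neighborhood is also standard [9]. An exact answer needs two further ingredients: a bound strictly below $2/m$ on the sparse part, and a lossless count of the pairs that a cluster must merge.

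Equitable colorings [13] and their vertex-weighted variants [14] balance the color classes. They do not control the collision probability of individual pairs.

### 2.3 Hard-Core Point Processes

Our independent sets are graph versions of Matérn's type II process [10], which also underlies the random-order proof of the Caro–Wei bound. Matérn processes with probabilistic deletion appear in [11]. Prescribing the pair correlations of a point process is the realizability problem studied by Kuna, Lebowitz and Speer [12]. Our lower bound is a pigeonhole argument, analogous to the integrality condition of Yamada described there.

## 3 Low-Collision Colorings

All graphs are finite and simple, and $1\le\Delta<m$. We write $\Gamma(v)$ for the set of neighbors of $v$.

### 3.1 Collision Rate

Define
$$p(G,m)=\min_{c}\ \max_{u\ne v}\ \Pr\big(c(u)=c(v)\big),\qquad p(m,\Delta)=\sup_G\ p(G,m).$$
The minimum is over random proper $m$-colorings of $G$, and the supremum is over graphs of maximum degree at most $\Delta$. We first note the limit of the coloring used in [1].

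**Proposition 1.** *Under a uniform proper $m$-coloring, each pair collides with probability at most $1/(m-\Delta)$. For some graph of maximum degree at most $\Delta$, a pair collides with probability $1/(m-\Delta+1)$.*

*Proof.* Given all other colors, $c(v)$ is uniform on at least $m-\Delta$ values. For the example, delete an edge $uv$ from $K_{\Delta+1}$. Given the other colors, $c(u)$ and $c(v)$ are independent and uniform on the same $m-\Delta+1$ values. ∎

### 3.2 Lower Bound

Put $r=m-\Delta-1$ and
$$F(m,\Delta)=\max_{N>m}\frac{N-m}{\lceil N(N-\Delta-1)/2\rceil},$$
where $N$ ranges over the integers.

**Proposition 2.** *We have $p(m,\Delta)\ge\max\{1/m,\,F(m,\Delta)\}$, and*
$$\frac{2}{(\sqrt m+\sqrt r)^2+2}\ \le\ F(m,\Delta)\ \le\ \frac{2}{(\sqrt m+\sqrt r)^2}.\tag{1}$$

*Proof.* Every $m$-coloring of $N$ vertices has at least $N(N/m-1)/2$ monochromatic pairs. Edgeless graphs with $N\to\infty$ therefore give $p(m,\Delta)\ge1/m$.

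Now fix $N>m$ and let $d=N-\Delta-1$. Build a graph $H$ on $N$ points of a circle by joining each point to its $\lfloor d/2\rfloor$ nearest points on either side. If $d$ is odd, add $\lceil N/2\rceil$ longest diagonals that cover all the points. Then $H$ has minimum degree at least $d$ and exactly $\lceil Nd/2\rceil$ edges. Its complement $G$ has maximum degree at most $\Delta$.

Every proper $m$-coloring of $G$ has at least $N-m$ monochromatic pairs, all of them edges of $H$. Averaging over the edges of $H$ gives $p(G,m)\ge(N-m)/\lceil Nd/2\rceil$.

With $x=N-m$, this ratio lies between
$$\frac{2}{m+r+x+(mr+1)/x}\qquad\text{and}\qquad\frac{2}{m+r+x+mr/x}.$$
The upper bound in (1) follows from $x+mr/x\ge2\sqrt{mr}$. For the lower bound, take $x=\max\{1,\lceil\sqrt{mr}\rceil\}$. ∎

### 3.3 Upper Bounds

With few spare colors, these examples are exactly the worst case.

**Theorem 1.** *There are absolute constants $\varepsilon_0>0$ and $m_0$ such that, for $m\ge m_0$ and $(1-\varepsilon_0)m\le\Delta<m$,*
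$$p(m,\Delta)=F(m,\Delta).$$

The next result covers all degrees.

**Theorem 2.** *Let $\delta=\Delta/m$. As $m\to\infty$, uniformly over $1\le\Delta<m$,*
$$\max\Big\{1,\frac{2}{(1+\sqrt{1-\delta})^2}\Big\}-o(1)\ \le\ m\,p(m,\Delta)\ \le\ \max\Big\{1,\frac{2}{3-2\delta}\Big\}+o(1).$$

Both limiting bounds equal $1$ for $\delta\le1/2$. The lower bound exceeds $1$ exactly when $\delta>2\sqrt2-2$, that is, when $m<\frac{1+\sqrt2}{2}\Delta$. Their ratio is largest at $\delta=2\sqrt2-2$, where it is below $1.49$.

Appendix A constructs the independent sets. Appendix B assembles them into colorings and proves Theorem 2. Appendix C treats dense clusters and proves Theorem 1.

## 4 Evaluation

We now measure these results against the guarantee of [1].

### 4.1 Representation Error

Let $\mu$ be a distribution on sets $T$ of active features. From $n$ independent examples, CL builds the graph $G^{(k)}$ of pairs that co-occur at least $k$ times. Given a coloring, the map $\chi$ keeps one feature of each color in $T$. Write $\mathrm{New}(G)$ for the expected number of pairs in a fresh $T\sim\mu$ that are not edges of $G$.

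The bound in [1, Thm. 1] is a collision factor times an estimate of $\mathrm{New}(G^{(k)})$. For fixed $k$, sparsity and confidence, that estimate is $N^{(k)}/n+O(n^{-1/2})$, where $N^{(k)}$ counts occurrences of pairs seen at most $k$ times. The estimate does not involve the coloring. The best collision factor is exactly $p(m,\Delta)$.

**Theorem 3.** *Fix $1\le\Delta<m$.*

*(a) Every graph $G$ of maximum degree at most $\Delta$ has a random proper $m$-coloring such that, for every $\mu$ and every $L$-Hamming-Lipschitz $f$,*
$$\mathbb E\,\|f-f\circ\chi\|_{L^1(\mu)}\le L\,p(m,\Delta)\,\mathrm{New}(G).$$

*(b) Let $0<p'<p(m,\Delta)$. There is a sequence of distributions on two-element sets, with sample sizes $n\to\infty$, for which the following hold with probability tending to one. The graph $G^{(3)}$ has maximum degree $\Delta$, and $\mathrm{New}(G^{(3)})=(1+o(1))N^{(3)}/n\gg n^{-1/2}$. For $f(T)=|T|$, every proper $m$-coloring of $G^{(3)}$ has error at least $p'\,\mathrm{New}(G^{(3)})$.*

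*Proof.* The number of features that $\chi$ removes is at most the number of monochromatic pairs in $T$. These pairs are non-edges of $G$, so (a) follows by linearity of expectation.

For (b), choose $G$ with $p(G,m)>p'$. Add a disjoint star so that its maximum degree is exactly $\Delta$. By the minimax theorem, there is a distribution $w$ on non-edges under which every proper $m$-coloring has monochromatic mass at least $p'$.

Take $B\to\infty$ disjoint copies of $G$, and set $n=\lceil B\ln^2B\rceil$ and $\epsilon=B^{3/5}/n$. An example chooses a uniform copy. It then draws a pair from $w$ with probability $\epsilon$, and a uniform edge otherwise.

Each edge has expected count $\Omega(\ln^2B)$, so with high probability all edges appear at least four times. Each of the $O(B)$ pairs supported by $w$ appears three or more times with probability at most $B^{-6/5}$. Hence, with high probability, $G^{(3)}$ is the union of the copies and $\mathrm{New}(G^{(3)})=\epsilon\gg n^{-1/2}$. In that case $N^{(3)}$ is the number of examples drawn from $w$, which is $(1+o(1))n\epsilon$ with high probability.

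The error for $f(T)=|T|$ is the probability that $T$ is monochromatic. This is at least $\epsilon p'$. ∎

### 4.2 Comparison with Hashing

Table 1 lists collision rates as multiples of the hashing rate $1/m$.

**Table 1.** Worst-case collision rate times $m$, as $m\to\infty$ with $\Delta/m\to\delta$. In the last column, $s>0$ is a sufficiently small constant.

| $\delta$ | $1/4$ | $1/2$ | $3/4$ | $9/10$ | $1-s^2$ |
|---|---|---|---|---|---|
| bound of [1] | $2$ | none | none | none | none |
| uniform coloring | $4/3$ | $2$ | $4$ | $10$ | $1/s^2$ |
| optimal coloring | $1$ | $1$ | in $[1,\,4/3]$ | in $[1.15,\,5/3]$ | $2/(1+s)^2$ |

## 5 Discussion

Our bounds do not meet for $1/2<\delta<1-\varepsilon_0$. We conjecture that the lower bound in Theorem 2 is correct throughout, which would place the threshold for the hashing rate at $m=\frac{1+\sqrt2}{2}\Delta$. We have not proved this. The constant $\varepsilon_0$ that our argument produces is extremely small.

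The results concern worst-case graphs and test distributions. They are consistent with the low collision counts that [1] reports for greedy coloring on benchmark data. We make no claim about the running time of our constructions at that scale.

## 6 Conclusion

For large palettes, a proper coloring can asymptotically match the collision rate of hashing once $m\ge2\Delta$. When $m$ is close to $\Delta$, it cannot, and the exact cost is given by a pigeonhole bound on graphs with slightly more than $m$ vertices. Determining the curve between these ranges remains open.

## Broader Impact

This work is theoretical. It may help in judging how many columns a worst-case guarantee for feature bundling requires.

## Appendix A: Random Independent Sets

For $0<\kappa\le1/2$, define
$$K_A=\frac2{1+2\kappa},\qquad K_B=\frac{2\big(1-\kappa-\kappa\ln(1/\kappa)\big)}{(1-\kappa)^2}.$$
Both are at most $2$. We will also use
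$$K_B\le2+4\kappa-2\kappa\ln(1/\kappa).\tag{2}$$

**Lemma 1.** *Suppose every closed neighborhood of $G$ has at most $(1-\kappa)\nu$ vertices. There are random independent sets $I$ of two types, A and B, such that*
$$\Pr(v\in I)=1/\nu,\qquad \Pr(|I\cap X|\ge y)\le3e^{-y/12}$$
*for every vertex $v$, every vertex set $X$ with $|X|\le\nu$, and every $y\ge0$. For distinct nonadjacent $u,v$, they satisfy*
$$\text{(A)}\ \ \Pr(u,v\in I)\le\frac{K_A}{\nu^2},\qquad\qquad\text{(B)}\ \ \frac1{\nu^2}\le\Pr(u,v\in I)\le\frac{K_B}{\nu^2}.$$

*Proof.* Call a position $(u,v)$ *hard* if $u=v$ or $uv$ is an edge, and *soft* otherwise. Let $Q$ be a symmetric matrix with entries in $[0,1]$, equal to $1$ in hard positions, with row sums at most $R$. Fix a time limit $t_*\in(0,\infty]$.

Each vertex $z$ emits signals according to an independent Poisson process of rate $1$. A signal from $z$ covers each vertex $v$ independently with probability $Q(z,v)$. Each $v$ also receives blank signals, which cover only $v$, at rate $R-\sum_zQ(z,v)$. Put $v$ in $I$ if the first signal covering $v$ is emitted by $v$ and arrives before $t_*$.

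Each vertex is covered at rate $R$. Distinct vertices $u,v$ are covered together at rate $g=(Q^2)(u,v)\le R$. For both to enter $I$, the first signal covering either must be emitted by one of them and miss the other. Therefore
$$\Pr(v\in I)=\frac{1-e^{-Rt_*}}R,\qquad
\Pr(u,v\in I)=2\big(1-Q(u,v)\big)\iint_{0<s<t<t_*}e^{-(2R-g)s-R(t-s)}\,ds\,dt.\tag{3}$$
In particular, $I$ is independent.

*Type B.* Let $Q$ vanish in soft positions. Take $R=(1-\kappa)\nu$, and choose $t_*$ with $e^{-Rt_*}=\kappa$. The marginal is $1/\nu$. For a soft pair, the expression in (3) increases with $g$. It equals $1/\nu^2$ at $g=0$ and $K_B/\nu^2$ at $g=R$.

*Type A.* Take $R=\nu$ and $t_*=\infty$. Start from the matrix used for type B, and repeatedly replace every soft entry by $(\kappa/\nu)(Q^2)(u,v)$. We claim that soft entries stay at most $\kappa/(1+\kappa)$, and that their sum in each row stays at most $\kappa\nu$.

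If these bounds hold, the rows of $Q$ sum to at most $\nu$, so the new soft row sums are at most $\kappa\nu$. By Cauchy–Schwarz,
$$(Q^2)(u,v)\le(1-\kappa)\nu+\frac{\kappa}{1+\kappa}\,\kappa\nu=\frac{\nu}{1+\kappa},$$
which gives the bound on the new entries. The iteration is entrywise nondecreasing, so it converges to a fixed point.

For a soft pair at the fixed point, put $\omega=g/\nu\le1/(1+\kappa)$. Then $Q(u,v)=\kappa\omega$, and (3) gives
$$\nu^2\Pr(u,v\in I)=\frac{2(1-\kappa\omega)}{2-\omega}.$$
Since $\kappa\le1/2$, this is nondecreasing in $\omega$. Its value at $\omega=1/(1+\kappa)$ is $K_A$.

*Tails.* In both cases $R\ge\nu/2$. Fix $\lambda\ge1$. A vertex of $I\cap X$ either emits a signal before time $\lambda/\nu$, or is still uncovered at that time. The number of vertices of the first kind is at most a binomial variable with mean at most $\lambda$. It reaches $6\lambda$ with probability at most $2^{-6\lambda}$. The expected number of the second kind is at most $\nu e^{-R\lambda/\nu}/R\le2e^{-\lambda/2}$. Taking $\lambda=y/6$ proves the bound for $y\ge6$, and it is trivial for $y<6$. ∎

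## Appendix B: Coloring One Class at a Time

### B.1 Peeling

Fix $\kappa\in(0,1/2]$, a constant $\gamma>0$, and a type from Lemma 1 with constant $K\in\{K_A,K_B\}$. Implicit constants in this appendix may depend on these choices. Let $M$ and $\ell$ be integers such that
$$\text{$G$ has maximum degree at most }(1-\kappa-\gamma)M,\qquad \ell\le\min\{m,(1-\gamma)M\}.$$

Set $U_0=V(G)$ and $\nu_j=M-j$. For $j=0,\dots,\ell-1$:

1. *Drop* every $v\in U_j$ with $|\Gamma(v)\cap U_j|+1>(1-\kappa)\nu_j$. Let $A_j$ be the remaining set.
2. Draw $I_j$ from Lemma 1 for $G[A_j]$, with $\nu=\nu_j$.
3. Give color $j+1$ to $I_j$, and set $U_{j+1}=A_j\setminus I_j$.

A vertex is *left over* if it is dropped or belongs to $U_\ell$.

We use Burkholder's maximal inequality [15] in the following form. For martingale differences $\xi_0,\dots,\xi_{\ell-1}$,
$$\mathbb E\max_j\Big|\sum_{i<j}\xi_i\Big|^8\le C\,\ell^4\max_i\mathbb E|\xi_i|^8.$$
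So if the eighth moments are $O(1)$, then for every fixed $t>0$,
$$\Pr\Big(\max_j\Big|\sum_{i<j}\xi_i\Big|>tM\Big)=O(M^{-4}).\tag{4}$$

**Lemma 2.** *Each vertex is dropped with probability $O(M^{-4})$, and is left over with probability at most $1-\ell/M+O(M^{-4})$. Two distinct vertices lie in the same $I_j$ with probability at most $(K+O(1/M))/M$.*

*Proof.* Fix $v$, and put
$$X_j=|\Gamma(v)\cap U_j|,\qquad Z_j=|\Gamma(v)\cap A_j|,\qquad Y_j=|\Gamma(v)\cap I_j|.$$
The variables $\xi_j=Y_j-Z_j/\nu_j$ are martingale differences. Since $Z_j\le M\le\nu_j/\gamma$, the set $\Gamma(v)\cap A_j$ splits into $O(1)$ sets of size at most $\nu_j$. The tail bound in Lemma 1 then gives $\mathbb E|\xi_j|^8=O(1)$. Also,
$$\frac{X_{j+1}}{\nu_{j+1}}=\frac{Z_j}{\nu_j}-\frac{\xi_j}{\nu_{j+1}}\le\frac{X_j}{\nu_j}-\frac{\xi_j}{\nu_{j+1}}.$$
We have $X_0/\nu_0\le1-\kappa-\gamma$. For large $M$, dropping $v$ therefore requires a partial sum of the terms $\xi_j/\nu_{j+1}$ to fall below $-\gamma/2$. By (4), applied to $M\xi_j/\nu_{j+1}$, this has probability $O(M^{-4})$.

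A vertex of $U_j$ survives round $j$ with conditional probability at most $1-1/\nu_j$. Hence $\Pr(v\in U_\ell)\le\nu_\ell/M=1-\ell/M$.

Two vertices of $U_j$ both survive with conditional probability at most
$$1-\frac2{\nu_j}+\frac2{\nu_j^2}=\frac{\nu_{j+1}^2}{\nu_j^2}\Big(1+\frac1{\nu_{j+1}^2}\Big).$$
Thus $\Pr(u,v\in U_j)\le(1+O(1/M))\nu_j^2/M^2$. Multiply by $K/\nu_j^2$ and sum over $j<\ell$. ∎

To finish the coloring, suppose all degrees are below $m$. Process the leftover vertices in a fixed order, and give each a uniformly random available color from $[m]$. Let $\rho_z$ be the number of rounds in which at least two neighbors of $z$ were colored. Then $z$ has at least
$$\alpha_z=m-\deg z+\rho_z\ge1$$
available colors. Any collision not covered by Lemma 2 is created by a leftover vertex when it chooses its color. So
$$\Pr\big(c(u)=c(v)\big)\le\frac{K+O(1/M)}M+\sum_{z\in\{u,v\}}\mathbb E\,\frac{\mathbf 1\{z\text{ is left over}\}}{\alpha_z}.\tag{5}$$

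*Proof of Theorem 2.* The lower bound follows from Proposition 2.

For the upper bound, first fix $\delta_0\in(0,1)$ and suppose $\Delta\le\delta_0m$. Take $0<\gamma<1-\delta_0$, and peel with type A, using
$$\kappa=\min\{1/2,\,1-\delta_0-\gamma\},\qquad M=m,\qquad\ell=\lfloor(1-\gamma)m\rfloor.$$
Since $\alpha_z\ge(1-\delta_0)m$, inequality (5) gives
$$m\,p(m,\Delta)\le\frac2{1+2\kappa}+\frac{2\gamma}{1-\delta_0}+o(1).$$
Letting $\gamma\to0$ gives the bound at $\delta_0$.

The function $p(m,\Delta)$ is nondecreasing in $\Delta$, and the claimed bound is continuous in $\delta$. For any fixed accuracy, uniformity therefore follows from finitely many values of $\delta_0$ together with $p(m,m-1)\le2/m$. The last inequality holds for large $m$ by (1) and Theorem 1, whose proof does not use Theorem 2. ∎

### B.2 Sparse Graphs

Call a vertex *$\sigma$-sparse* if its neighborhood spans at most $(1-\sigma)m^2/2$ edges.

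**Lemma 3.** *For every $\sigma\in(0,1)$ there is $c_0>0$ such that the following holds for large $m$. If $G$ has maximum degree below $m$ and all its vertices are $\sigma$-sparse, then $p(G,m)\le(2-c_0)/m$.*

The idea is to leave an $O(\kappa)$ fraction of the vertices over. This costs $O(\kappa)/m$, while by (2) it saves order $\kappa\ln(1/\kappa)/m$.

*Proof.* Let $\kappa\le1/8$, to be chosen. Peel with type B, using $\gamma=\kappa$, $M=\lceil m/(1-2\kappa)\rceil$ and $\ell=m$. Note that $M\le3m/2$ for large $m$.

We claim that there is $q>0$, depending on $\sigma$ but not on $\kappa$, such that for every $v$,
$$\Pr(\alpha_v<qm)=O(m^{-3}).\tag{6}$$
If $\deg v\le(1-\sigma/4)m$, any $q\le\sigma/4$ works. Otherwise, for large $m$, the set $\Gamma(v)$ contains at least $\sigma m^2/5$ non-edges.

Consider the first $t=\lfloor\sigma m/40\rfloor$ rounds, with $Y_j$ as in Lemma 2. In these rounds $\nu_j\ge m/2$. Given the past, $Y_j$ has mean at most $2$, and by Lemma 1 its fourth moment is at most an absolute constant $C_1$.

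By Lemma 2 and (4), the following holds with probability $1-O(m^{-3})$: no neighbor of $v$ is dropped, and $\sum_{j<t}Y_j\le3t\le\sigma m/10$. Removing one neighbor destroys at most $m$ non-edges. On this event, $\Gamma(v)\cap A_j$ thus contains at least $\sigma m^2/10$ non-edges for every $j<t$.

Whenever $\Gamma(v)\cap A_j$ contains that many non-edges, the lower bound in Lemma 1(B) gives
$$\mathbb E\Big[\tbinom{Y_j}2\ \Big|\ \text{past}\Big]\ge\frac{\sigma m^2}{10M^2}\ge\frac\sigma{25}.$$
By Cauchy–Schwarz,
$$\Pr(Y_j\ge2\mid\text{past})\ge\frac{(\sigma/25)^2}{C_1}=:2q_0.$$
Apply (4) to the differences $\mathbf 1\{Y_j\ge2\}-\Pr(Y_j\ge2\mid\text{past})$. It follows that $\rho_v\ge q_0t$ with probability $1-O(m^{-3})$. This proves (6) with $q=\min\{\sigma/4,\,q_0\sigma/50\}$.

Each vertex is left over with probability at most $2\kappa+o(1)$. Combining (2), (5) and (6),
$$m\,p(G,m)\le2+4\kappa-2\kappa\ln(1/\kappa)+\frac{4\kappa}q+o(1).$$
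Choose $\kappa=\exp(-3-2/q)$. The right side becomes $2-2\kappa+o(1)$, so $c_0=\kappa$ works. ∎

## Appendix C: Dense Clusters

Throughout, $\psi=10^{-4}$, $\sigma=\psi^3$, and $m$ is large. The graph $G$ has maximum degree at most $\Delta<m$.

For a vertex set $C$, write $N=|C|$, and let $h$ be the number of non-edges inside $C$. For $v\in C$, let $a_v$ count its non-neighbors in $C\setminus\{v\}$, and let $e_v$ count its neighbors outside $C$. Their averages over $C$ are $\bar a=2h/N$ and $\bar e$.

### C.1 Decomposition

We need a version of the sparse-dense decomposition [6, 7] in which average errors have order $\psi^2$, while outside vertices are separated from each cluster by a margin $\psi$.

**Lemma 4.** *The vertices can be partitioned into a set $S$ of $\sigma$-sparse vertices and clusters $C$, each satisfying:*

1. *$|N-m|\le\psi^2m$;*
2. *$a_v\le4\psi m$ and $e_v\le3\psi m$ for every $v\in C$;*
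3. *$\bar a\le4\psi^2m$ and $\bar e\le3\psi^2m$;*
4. *every vertex outside $C$ has at most $(1-\psi)N$ neighbors in $C$.*

*Proof.* Put $d(u,v)=m-|\Gamma(u)\cap\Gamma(v)|$. This is nonnegative, and it satisfies the triangle inequality because all degrees are below $m$. If $z$ is not $\sigma$-sparse, then
$$|\Gamma(z)|\ge(1-\sigma)m,\qquad\sum_{v\in\Gamma(z)}d(v,z)<\sigma m^2.\tag{7}$$
The sum in (7) also bounds the number of edges leaving $\Gamma(z)$.

Define $C=C(z)=\{v:d(v,z)\le2\psi m\}$, which contains $z$. By (7), $|\Gamma(z)\setminus C|\le\psi^2m/2$. Each vertex of $C\setminus\Gamma(z)$ receives at least $m/2$ of the edges leaving $\Gamma(z)$, so $|C\setminus\Gamma(z)|\le2\sigma m\le\psi^2m/2$. Property 1 follows.

Every vertex of $C$ has at least $(1-3\psi)m$ neighbors in $C$, which gives property 2. The degrees in $G[C]$ sum to at least $(1-\sigma-\psi^2)m^2$. Their average is thus at least $(1-3\psi^2)m$, which gives property 3. A vertex outside $C$ has at most $(1-2\psi+\psi^2/2)m\le(1-\psi)N$ neighbors in $C$, which gives property 4.

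Repeatedly choose a non-sparse vertex $z$ outside all previous clusters, and add the cluster $C(z)$. It remains to check disjointness. If $C(z)$ meets $C(z')$, then $d(z,z')\le4\psi m$, so $z$ and $z'$ have at least $m/2$ common neighbors. By (7), one of these, say $u$, satisfies $d(u,z)+d(u,z')\le4\sigma m$. Then $d(z,z')\le4\sigma m$, and each center lies in the other's cluster. This contradicts the choice of the later center. ∎

### C.2 Extending a Coloring

Fix a cluster $C$ and a proper partial coloring of $G-C$. Put $x=N-m$, which may be negative. The degree bound $N-1-a_v+e_v\le\Delta$ reads
$$a_v\ge x+r+e_v,\qquad\text{so}\qquad\bar a\ge x+r+\bar e.\tag{8}$$

Let $L_v\subseteq[m]$ be the set of colors not used on neighbors of $v$. Then $|L_v|\ge m-e_v$, which is at least both $(1-3\psi)m$ and $N-a_v$. Let $\phi_i$ be the fraction of vertices $v\in C$ with $i\notin L_v$, so that $\sum_i\phi_i\le\bar e$. With $y_+=\max\{y,0\}$, define
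$$\Lambda=\sum_{i=1}^m\frac{(3\phi_i-1)_+}2,\qquad\tau=(x+\Lambda)_++\mathbf 1\{\bar e>1/4\}\,\frac{80\,\bar a\,\bar e}m.$$
Note that $0\le\Lambda\le\bar e$. Informally, $\Lambda$ counts the colors lost to the outside coloring, and $\tau$ is the number of pairs that we allow to merge.

We use two standard facts [16].

- Every fractional matching of a bipartite graph is the vector of edge marginals of a random matching. If it saturates one side, so does the random matching.
- A graph with $h$ edges and maximum degree below $k$ splits into $k$ matchings, each with at least $\lfloor h/k\rfloor$ edges. This is Vizing's theorem followed by balancing along alternating paths.

**Lemma 5.** *The partial coloring has a random proper extension to $C$ such that $\Pr(c(v)=i)\le1.6/m$ for all $v\in C$ and $i\in[m]$. Each non-edge inside $C$ is monochromatic with probability at most $\tau/h$.*

*Proof.* Suppose first that $\bar a<1/4$. Fewer than $N/4$ vertices have $a_v\ge1$. Color these one at a time, each uniformly from the colors of $L_v$ not yet used in $C$. There are always at least $2m/3$ choices.

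The remaining $N'\ge3N/4$ vertices have $|L_v|\ge N$, so each still has at least $N'$ unused colors in its list. Put weight $1/N'$ on $N'$ of these colors for each vertex. This is a fractional matching, and we sample from it. All colors in $C$ are distinct, and the marginal bound holds.

Now suppose $\bar a\ge1/4$. By (8) and Lemma 4, $\tau\le2\bar a$. Hence $J=\lceil\tau\rceil\le6\bar a$.

*Choosing pairs.* Split the non-edges of $C$ into $k=\lfloor4\psi m\rfloor+1$ balanced matchings. Since $h/k\ge6\bar a\ge J$, each has at least $J$ members. Choose one with probability proportional to its size, and then choose $J$ of its members uniformly. Call these pairs $u_1v_1,\dots,u_Jv_J$. Every non-edge is chosen with probability exactly $J/h$. Put $V_*=\{v_1,\dots,v_J\}$ and $\theta=\tau/J$, with $\theta=0$ if $J=0$.

*Assigning colors.* Replace $L_{u_j}$ by $L_{u_j}\cap L_{v_j}$. Every list still has at least $(1-6\psi)m$ colors. Give each $v_j$ a private dummy color. We seek a fractional matching that saturates $C$, with weight at most $b=3/(2N)$ on each real vertex-color pair and at most $\theta$ on each dummy.

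Let $C_i$ be the set of vertices whose list now contains $i$. By the max-flow min-cut theorem, it suffices to show that every nonempty $X\subseteq C$ satisfies
$$\Phi(X)+\theta\,|X\cap V_*|\ge|X|,\qquad\text{where }\ \Phi(X)=\sum_{i=1}^m\min\{1,\,b\,|X\cap C_i|\}.\tag{9}$$

If $|X|\le(1-6\psi)m$, then
$$\Phi(X)\ge\min\{b,1/|X|\}\sum_i|X\cap C_i|\ge\min\{b,1/|X|\}\,(1-6\psi)m\,|X|\ge|X|.$$

Otherwise, let $Y=C\setminus X$. Then $|Y|+J\le8\psi m\le N/12$, and every color satisfies
$$|X\cap C_i|\ge(1-\phi_i)N-|Y|-J.$$
Call color $i$ *scarce* if $\phi_i>1/4$, and let $s$ be the number of scarce colors. We have $s\le4\bar e$, so $sb\le6\bar e/N\le1$. Moreover, $s=0$ when $\bar e\le1/4$.

A color that is not scarce has $|X\cap C_i|\ge2N/3$ and contributes $1$ to $\Phi(X)$. A scarce color contributes at least $1-(3\phi_i-1)_+/2-b(|Y|+J)$. Therefore
$$\Phi(X)+\theta|X\cap V_*|\ \ge\ m-\Lambda+\tau-sb\,(|Y|+J)-\theta\,|Y\cap V_*|.$$
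Splitting $Y$ into its parts inside and outside $V_*$ shows that $sb|Y|+\theta|Y\cap V_*|\le|Y|+sbJ$. Also,
$$2sbJ\le\mathbf 1\{\bar e>1/4\}\,\frac{72\,\bar a\,\bar e}N\le\tau-(x+\Lambda).$$
The left side of (9) is thus at least $m+x-|Y|=|X|$, as required.

Sample a matching with these marginals. If $v_j$ is matched to its dummy, give it the color of $u_j$. This color lies in $L_{v_j}$, and $u_jv_j$ is a non-edge, so the extension is proper.

A non-edge is monochromatic only if it was chosen and its dummy was used. This has probability at most $(J/h)\theta=\tau/h$.

Finally, $v$ belongs to a chosen pair with probability $a_vJ/h\le12a_v/N\le49\psi$. Given the pairs, it receives color $i$ with probability at most $2b$ if it belongs to one, and at most $b$ otherwise. Hence $\Pr(c(v)=i)\le(1+49\psi)b\le1.6/m$. ∎

### C.3 Proof of Theorem 1

Proposition 2 gives the lower bound. Write $F=F(m,\Delta)$, and take $c_0$ from Lemma 3 with $\sigma=\psi^3$. By (1), we can choose $\varepsilon_0$ and $m_0$ so that
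$$\frac2m\max\{1-\psi^2,\ 1-c_0/2\}\le F\le\frac2m.$$

Apply Lemma 4. The vertices of $S$ remain $\sigma$-sparse in $G[S]$, so we can color $G[S]$ by Lemma 3. Then color the clusters one at a time by Lemma 5. We show inductively that every pair of colored vertices collides with probability at most $F$.

This holds inside $S$. When a cluster $C$ is added, a pair with one vertex in $C$ and one earlier vertex collides with probability at most $1.6/m\le F$. For pairs inside $C$, it suffices to prove
$$\mathbb E\,\tau\le Fh,\tag{10}$$
where the expectation is over the earlier coloring.

**Case 1: $\bar e\le1/4$.** Here $\Lambda=0$ and $\tau=x_+$, so we may assume $x>0$. By (8), the integer $h$ is at least $\lceil N(N-\Delta-1)/2\rceil$. The definition of $F$ now gives (10).

**Case 2: $\bar e>1/4$.** For each previously colored vertex $z$, put $f_z=|\Gamma(z)\cap C|/N$. Then $f_z\le1-\psi$ and $\sum_zf_z\le\bar e$. Since $\phi_i\le\sum_{z:\,c(z)=i}f_z$, the induction hypothesis gives
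$$\mathbb E\sum_i\phi_i^2\le\sum_zf_z^2+F\sum_{z\ne z'}f_zf_{z'}\le(1-\psi)\bar e+F\bar e^2\le(1-\psi+6\psi^2)\,\bar e.$$
We have $(3\phi-1)_+\le\phi+\phi^2$ for $\phi\ge0$, and so
$$\mathbb E\,\Lambda\le(1-\psi/3)\,\bar e.\tag{11}$$
Put $\pi=FN/2$. Then $\pi\ge1-2\psi^2$ and $Fh=\pi\bar a$.

If $x\ge0$, then $x\le\pi(x+r)+F/2$. This follows from the definition of $F$ when $x>0$, and is trivial when $x=0$. For large $m$ we also have $F/2\le\psi^2\bar e$. Using (8),
$$Fh\ge\pi(x+r)+\pi\bar e\ge x+(1-3\psi^2)\,\bar e.$$
On the other hand, (11) and $\bar a\le4\psi^2m$ give
$$\mathbb E\,\tau\le x+(1-\psi/3+320\psi^2)\,\bar e.$$
Since $\psi/3\ge323\psi^2$, inequality (10) follows.

If $x<0$, the convex function $\Lambda\mapsto(x+\Lambda)_+$ vanishes at $0$. By (8), it is at most $\bar a$ at $\Lambda=\bar e$. It is therefore at most $\bar a\Lambda/\bar e$ on $[0,\bar e]$. Using (11) and $\bar e\le3\psi^2m$,
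$$\mathbb E\,\tau\le(1-\psi/3+240\psi^2)\,\bar a\le(1-2\psi^2)\,\bar a\le Fh.$$

This proves (10) and completes the induction. Hence $p(G,m)\le F(m,\Delta)$ for every graph $G$ of maximum degree at most $\Delta$. ∎
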